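# A CRITICAL DIMENSION FOR ESTIMATING CONDITIONAL EXTREMILES IN THE GAUSSIAN REPRODUCING KERNEL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

*Abstract:* A conditional mean in the Gaussian reproducing kernel Hilbert space (RKHS) can be estimated at a nearly parametric rate in every fixed dimension. This paper shows that a conditional extremile cannot, even when the extremile curves of all levels are controlled in that space. We consider covariates uniform on $[0,1]^p$ and conditional densities comparable to a two-sided Pareto density with extreme value index $\gamma<1/2$. The extremile curves satisfy a source condition scaled to their size, and the constants defining the class are sufficiently large. For upper levels $\tau$ bounded away from $1/2$, with $k=n(1-\tau)\to\infty$, the minimax error relative to the size of the target is $k^{-\min\{1/2,\,4/(p+1)\}+o(1)}$ in every $L^q$ norm. The nearly parametric rate is therefore attainable exactly when $p\le7$. The lower bound also applies to the RKHS norm. The upper bound is attained by a third-order estimator that uses the known design and tail constants.

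*Key words and phrases:* Curse of dimensionality, extremiles, heavy tails, minimax lower bound, source condition.

## 1. Introduction

Decisions about capital and insurance often depend on the tail of a loss distribution given many covariates. Kernel methods are attractive here because their accuracy can be almost insensitive to the dimension. With a Gaussian kernel, a regression function in the RKHS is estimable at a nearly root-$n$ rate for any fixed number of covariates. It is important to know which risk measures share this property.

Quantiles and expectiles minimize the expectation of a known loss, and kernel estimators for them were developed by Li et al. (2007) and Yang et al. (2018). In location-scale models, their minimax rates are governed by the entropy of the function class, as for the mean (Zhao and Yang, 2023). The extremiles of Daouia et al. (2019) are coherent and have explicit formulas, but their loss involves the unknown distribution function. Like all spectral risk measures other than the mean, they are not elicitable (Ziegel, 2016). Daouia et al. (2022) estimated conditional extremiles by local linear smoothing, which is suited to few covariates.

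To accommodate more covariates, Chen and Wang (2025) proposed a weighted kernel ridge estimator, with weights obtained from kernel quantile regression. Their Theorem 1 assumes a bounded kernel and a source condition on the extremile curve. The resulting bound does not display the dimension, although one of its terms depends on the error of the estimated distribution function. Their simulations use the Gaussian kernel with ten uniform covariates. These results leave open what accuracy the source condition itself can deliver.

This paper answers that question for the Gaussian kernel, with the source condition imposed at all levels simultaneously. Under a uniform design and two-sided Pareto-type tails with finite variance, the optimal exponent of the effective sample size is
$$a=\min\Big\{\frac12,\ \frac4{p+1}\Big\}.$$
Thus no estimator has a dimension-free polynomial rate under these assumptions, and with ten covariates the best exponent is $4/11$. For $p\ge7$, the conditional distribution function at a central covariate value has optimal exponent $1/(p+1)$. At a fixed level, the optimal extremile error is then essentially the fourth power of the optimal error of its nuisance.

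Our work is related to the estimation of nonlinear functionals. Mixture lower bounds for such problems go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Cubic corrections are due to Kerkyacharian and Picard (1996), their use at several resolutions to Robins et al. (2008), and we estimate products from separate subsamples as in Newey and Robins (2018). A rough nuisance is known to slow the estimation of smooth variance functions (Wang et al., 2008) and treatment effects (Kennedy et al., 2024; Liu and Neykov, 2026). In those problems, the smoothness of the nuisance is a separate assumption. Here it is forced by the extremiles, in an anisotropic form that changes both the exponent and the estimator. The link between moments and polynomial approximation that we use also underlies Kong and Valiant (2017).

The paper proceeds as follows. Section 2 fixes notation. Section 3 gives the model and the estimator, and Section 4 constructs the least favorable distributions. The results are stated in Section 5 and discussed in Section 6. Section 7 concludes, and all proofs appear in the Supplementary Materials at the end.

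## 2. Preliminaries

### 2.1 Conditional Extremiles

We observe independent copies $(x_i,y_i)$, $i\le n$, of a pair in $\mathcal X\times\mathbb R$, where $\mathcal X=[0,1]^p$. Write $F_x$, $f_x$ and $q_t(x)$ for the conditional distribution function, density and quantiles. Put $r(\tau)=\log(1/2)/\log\tau$. Let $J_\tau(t)=r(\tau)t^{r(\tau)-1}$ for $\tau\ge1/2$, and $J_\tau(t)=J_{1-\tau}(1-t)$ for $\tau<1/2$. The conditional extremile is
$$\xi_\tau(x)=\int_0^1q_t(x)J_\tau(t)\,dt. \tag{2.1}$$
For $\tau\ge1/2$ and $r=r(\tau)$, we have $r\asymp(1-\tau)^{-1}$ and
$$\xi_\tau(x)=\int_{\mathbb R}\big[\mathbf 1\{y\ge0\}-F_x(y)^r\big]\,dy. \tag{2.2}$$
We write $\xi_\tau(G)$ for the extremile of a univariate law $G$.

### 2.2 Reproducing Kernels

Throughout, $K(x,x')=\exp(-|x-x'|^2/2)$. Its RKHS $\mathcal H_K$ consists of the functions
$$g(x)=e^{-|x|^2/2}\sum_{\alpha\in\mathbb N_0^p}c_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},\qquad \|g\|_K^2=\sum_\alpha c_\alpha^2<\infty \tag{2.3}$$
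(Steinwart et al., 2006). Let $L_Kh=\int_{\mathcal X}K(\cdot,v)h(v)\,dv$. Then $\|L_K\|\le1$ on $L^2(\mathcal X)$, $\|L_K^{1/2}h\|_K\le\|h\|_2$, and $\|g\|_\infty\le\|g\|_K$.

## 3. Estimation of Intermediate Conditional Extremiles

### 3.1 Problem Formulation

Fix $\gamma\in(0,1/2)$, $\nu\in[1/2,1]$ and constants $B,R$.

**Assumption 1.** The covariate is uniform on $\mathcal X$, and $B^{-1}\le(1+|y|)^{1+1/\gamma}f_x(y)\le B$ for all $x$ and $y$.

**Assumption 2.** For every $\tau\in(0,1)$, $\xi_\tau=L_K^\nu h_\tau$ with $\|h_\tau\|_2\le R\{\tau(1-\tau)\}^{-\gamma}$.

Let $\mathcal P_\nu$ be the class of laws satisfying both, so that $\mathcal P_1\subset\mathcal P_\nu\subset\mathcal P_{1/2}$. Assumption 1 gives heavy tails with finite variance. Assumption 2 is the source condition of Chen and Wang (2025), required at every level and scaled to the growth of the extremiles in the tails.

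Fix $\tau\ge1/2$ and $\mathcal X_0=[1/4,3/4]^p$. We first estimate $\int w\xi_\tau$ for a bounded function $w$ supported in $\mathcal X_0$, by splitting (2.2) into dyadic ranges.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $j\ne0$, set $\chi_j(y)=\{\chi_0(y)-\chi_0(2y)\}\mathbf 1\{y>0\}$. Put $c_j=2^j$ for $j\ge0$ and $c_j=-2^{|j|}$ for $j<0$, so that $\sum_j\chi_j(y/c_j)=1$. Define
$$\mu_j=2^{-|j|/\gamma},\qquad S_j(y,x)=\mu_j^{-1}P(y_1/c_j>y\mid x_1=x).$$
Let $\phi_j(s)=1-(1-\mu_js)^r$ for $j\ge0$ and $\phi_j(s)=-(\mu_js)^r$ for $j<0$. Then
$$\int w\xi_\tau=\sum_{j\in\mathbb Z}2^{|j|}\Theta_j-\int_{-\infty}^0\chi_0\int w,\qquad \Theta_j=\iint\chi_j(y)w(x)\phi_j(S_j(y,x))\,dy\,dx. \tag{3.4}$$
By Assumption 1, there is $c_*=c_*(B,\gamma)>0$ such that, on the support of $\chi_j$, the function $S_j$ takes values in
$$\mathcal I_j=\{s:\ c_*\le s\le1/c_*,\ \mu_js\le1-c_*\}.$$

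### 3.2 Survival Function Approximation

Fix $j$, drop it from the notation, and replace $y_i$ by $y_i/c_j$. Put
$$N=n\mu,\qquad d=\max\{p,7\},\qquad L=N^{1/(d+1)},$$
so that $L^{-4}=N^{-a}$.

Let $\kappa$ and $T$ be smooth even probability densities supported in the balls of radius $1/8$ in $\mathbb R$ and $\mathbb R^p$. Write $\kappa_\eta=\eta\kappa(\eta\,\cdot)$ and $T_\lambda=\lambda^pT(\lambda\,\cdot)$. Set $\Delta_1=\kappa_1$ and $\Delta_\eta=\kappa_\eta-\kappa_{\eta/2}$ for $\eta=2,4,\ldots$. With sums over dyadic $\eta$, define
$$\Lambda_M(y,x)=\sum_{\eta\le M}\Delta_\eta(y)\,T_{\sqrt{\eta M}}(x),\qquad S_M=\Lambda_M*S,\qquad S_\infty=S. \tag{3.5}$$
The covariate bandwidth thus depends on the frequency $\eta$ in the response.

Split the sample into four folds $v=0,1,2,3$ of size $n'=\lfloor n/4\rfloor$, and let
$$\widehat S^{(v)}_\infty(dy,dx)=\frac1{n'\mu}\sum_{i\in\text{fold }v}\mathbf 1\{y<y_i\}\,dy\,\delta_{x_i}(dx),\qquad \widehat S^{(v)}_M=\Lambda_M*\widehat S^{(v)}_\infty .$$
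These are unbiased for $S_\infty$ and $S_M$ on the region of integration in (3.4). The pilot $\widetilde S$ is $\widehat S^{(0)}_L$ clipped to $\mathcal I$. If $N<4$, take $\widetilde S=c_*$.

### 3.3 Estimation Procedure

Let $(M_0,M_1,M_2,M_3)=(\infty,L^{4/3},L^{3/2},L^2)$ and $\widehat U_i^{(v)}=\widehat S^{(v)}_{M_i}-\widetilde S$. Define
$$\begin{aligned}
\widehat V_2&=(2\widehat U_0^{(1)}-\widehat U_3^{(1)})\,\widehat U_3^{(2)},\\
\widehat V_3&=(3\widehat U_0^{(1)}-2\widehat U_1^{(1)})\,\widehat U_1^{(2)}\widehat U_1^{(3)}
+3(2\widehat U_0^{(1)}-\widehat U_1^{(1)}-\widehat U_2^{(1)})\,\widehat U_1^{(2)}(\widehat U_2^{(3)}-\widehat U_1^{(3)}),\\
\widehat\Theta&=\iint\chi w\Big\{\phi(\widetilde S)+\phi'(\widetilde S)\widehat U_0^{(1)}+\tfrac12\phi''(\widetilde S)\widehat V_2+\tfrac16\phi'''(\widetilde S)\widehat V_3\Big\}.
\end{aligned} \tag{3.6}$$
Only the first factor of each product contains point masses, so the integral is well defined. If $N<4$, retain only the first term. Clip $\widehat\Theta$ to the interval of values that $\Theta$ can take when $S$ is $\mathcal I$-valued. Substitution in (3.4) gives an estimator $\widehat I(w)$ of $\int w\xi_\tau$.

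Finally, let $k=n(1-\tau)\ge16$, and let $(P_\alpha)$ be an orthonormal basis in $L^2(\mathcal X_0)$ of the polynomials of degree at most $\lceil2\log k/\log\log k\rceil$. The estimator is
$$\widehat\xi_\tau(x)=e^{-|x|^2/2}\sum_\alpha\widehat I\big(e^{|\cdot|^2/2}P_\alpha\mathbf 1_{\mathcal X_0}\big)P_\alpha(x),\qquad x\in\mathcal X. \tag{3.7}$$

## 4. Construction of Least Favorable Distributions

Put $u=1-\tau\le1/2$ and $\mathcal W=[0.4,0.6]$. Let $q^0$ be the quantile function of the density $f^0(y)=(2\gamma)^{-1}(1+|y|)^{-1-1/\gamma}$. For a $C^1$ function $\zeta$ vanishing outside $\mathcal W$, with $\|\zeta'\|_\infty\le\gamma/2$, let $G_\zeta$ have quantile function
$$q^0(t)+u^{-\gamma}\zeta\{(1-t)/u\}.$$
At $t=1-us$ with $s\in\mathcal W$, this equals $u^{-\gamma}\{(2s)^{-\gamma}+\zeta(s)\}-1$. The function in braces has slope between $-4\gamma$ and $-\gamma$. Hence the density $f_\zeta$ is within a factor four of $f^0$. It equals $f^0$ outside a fixed interval of probability $u/5$.

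Let $\sigma$ be the positive function in Lemma 1(c) below. For a family $\zeta(\cdot,x)$, let $P_\zeta$ be the joint law under which $x$ is uniform and $y/\sigma(x)$ has conditional law $G_{\zeta(\cdot,x)}$.

Fix $\epsilon\in(0,1/6)$ and a large integer $m$, and put
$$D=\lceil m^{1-\epsilon}\rceil,\quad M=\lceil m^{1-2\epsilon}\rceil,\quad \ell=\lceil m^{1-3\epsilon}\rceil,\quad n_0=\lceil(p+12)/\epsilon\rceil .$$
Choose $\psi\in C_c^\infty(-1/2,1/2)$ with $\|\psi'\|_\infty=\gamma/40$, orthogonal to all polynomials of degree below $n_0$. Split $[0.45,0.55]$ into $m$ equal cells with centers $s_i$, and set $\psi_i(s)=m^{-1}\psi\{10m(s-s_i)\}$.

Choose $\beta\in C_c^\infty((-1,1)^p)$ equal to one on $[-1/2,1/2]^p$. For $\theta_{ij}\in[0,2\pi]$, define
$$W_i(x)=\cos\Big\{\sum_{j\in\{0,\ldots,\ell\}^p}\theta_{ij}\beta(\ell x-j)\Big\},\qquad \zeta_\theta(s,x)=\sum_{i=1}^m\psi_i(s)W_i(x). \tag{4.8}$$
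Give the $\theta_{ij}$ independent uniform distributions. At every $x$, some $\beta(\ell x-j)$ equals one. The $W_i(x)$ are therefore independent copies of the cosine of a uniform angle, and the average density
$$\bar f=\mathbb E_\theta f_{\zeta_\theta(\cdot,x)}$$
does not depend on $x$. Let $\bar G$ have density $\bar f$. Let $\bar P$ be the joint law under which $y/\sigma(x)\sim\bar G$ is independent of $x$.

The laws $P_{\zeta_\theta}$ need a small correction to satisfy Assumption 2. Let $\varpi(s)=(s-0.4)^2(0.6-s)^2\mathbf 1_{\mathcal W}(s)$. Let $\Pi_i$ be the unique polynomial of degree below $D$ for which $\widetilde\psi_i=\psi_i-\varpi\Pi_i$ is orthogonal to all polynomials of degree below $D$. Let $\widetilde W_i$ be a Jackson approximation to $W_i$ of degree $M$. We use
$$\widetilde\zeta_\theta(s,x)=\sum_{i=1}^m\widetilde\psi_i(s)\widetilde W_i(x). \tag{4.9}$$

## 5. Main Results

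Throughout this section, $B\ge B_0$ and $R\ge R_0$, where $B_0$ and $R_0$ depend only on $p$ and $\gamma$. Constants may depend on $p,\gamma,B,R,\epsilon$ and $\tau_0$, but not on $n$ or $\tau$. We begin with the nuisance.

**Proposition 1.** *Let $x_0\in\mathcal X_0$, $\nu\in[1/2,1]$ and $\epsilon>0$. For large $n$,*
$$\inf_{\widehat F}\sup_{P\in\mathcal P_\nu}\mathbb E_P\sup_y|\widehat F(y)-F_{x_0}(y)|\ge c\,n^{-1/(p+1)-\epsilon}.$$
*If $p\ge7$, the left side is at most $Cn^{-1/(p+1)+\epsilon}$.*

Smooth extremiles therefore do not make the distribution function easy to estimate. The next theorem shows that the extremile itself is affected.

**Theorem 1.** *Let $\tau_0\in(1/2,1)$ and $\epsilon>0$. There are $c>0$ and $k_0$ such that, whenever $\tau\in[\tau_0,1)$ and $k=n(1-\tau)\ge k_0$, every estimator $\widehat\xi$ satisfies*
$$\sup_{P\in\mathcal P_1}P\Big(\|\widehat\xi-\xi_\tau\|_1\ge c\,(1-\tau)^{-\gamma}\max\{k^{-1/2},\,k^{-4/(p+1)-\epsilon}\}\Big)\ge\frac14 .$$
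*The same bound holds for the error at any given point, and for the error in RKHS norm.*

The lower bound uses the strongest source condition, $\nu=1$. The matching upper bound needs only the weakest.

**Theorem 2.** *For $\epsilon>0$, $\tau\in[1/2,1)$ and $k=n(1-\tau)\ge16$, the estimator (3.7) satisfies*
$$\sup_{P\in\mathcal P_{1/2}}\mathbb E_P\|\widehat\xi_\tau-\xi_\tau\|_\infty\le C(1-\tau)^{-\gamma}k^{-a+\epsilon}.$$

The two theorems immediately give the exact exponent.

**Corollary 1.** *Let $\nu\in[1/2,1]$, $1\le q\le\infty$, $\tau_n\in[\tau_0,1)$ with $\tau_0>1/2$, and $k_n=n(1-\tau_n)\to\infty$. Then*
$$(1-\tau_n)^{\gamma}\inf_{\widehat\xi}\sup_{P\in\mathcal P_\nu}\mathbb E_P\|\widehat\xi-\xi_{\tau_n}\|_q=k_n^{-\min\{1/2,\,4/(p+1)\}+o(1)}.$$

**Remark 1.** The level $1/2$ is exceptional. The quantity $\int w\xi_{1/2}$ is estimated by $n^{-1}\sum_iw(x_i)y_i$, and (3.7) then has error $n^{-1/2+o(1)}$ in every dimension. The curse of dimensionality is thus present for extremiles and absent for the mean, over the same class of laws.

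## 6. Comparisons and Discussion

### 6.1 Consequences for Kernel Extremile Regression

The laws used in Theorem 1 satisfy the source condition of Chen and Wang (2025), and have a regression function of bounded RKHS norm and bounded conditional variance. Each has an exactly shifted Pareto right tail, and so satisfies their second-order condition with $\varrho=-\gamma$. Even every quantile curve belongs to the range of $L_K$, although without a uniform norm bound.

Consequently, no bound that depends on the law only through the kernel bound, the source norms, the regression function and the variance can have a better exponent than $a$. A dimension-free rate must come from an additional quantitative assumption, such as a bound on the norms of the quantile curves. This does not contradict their Theorem 1, which retains a term for the error of $\widehat F$. It shows that the dimension must enter through such a term. Our statement concerns the worst case, and particular location-scale models can be easier.

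### 6.2 Origin of the Exponent

The following informal count explains the proofs. An oscillation of the quantile function at frequency $m$ changes the extremiles by an exponentially small amount. A polynomial of degree $m$ in $x$ costs roughly an exponential factor in the Gaussian RKHS. The two effects offset each other, which leaves about $m^{p+1}$ free cells with perturbations of amplitude $1/m$.

The individual perturbations cannot be recovered once $m^{p+1}\approx k$, and their presence cannot be detected once $m^{p+1}\approx k^2$. Averaging over them changes the extremile by $m^{-2}$. These facts give the exponents $1/(p+1)$ and $4/(p+1)$.

For an integral functional of a Lipschitz function of $p$ variables, the classical exponent is $\min\{1/2,4/(p+4)\}$ (Birgé and Massart, 1995). The present rate is faster for $p>4$, because roughness in the covariate must be accompanied by oscillation in the response. The kernel (3.5) exploits this constraint.

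## 7. Conclusion

Under Assumptions 1 and 2, we have determined the minimax exponent for conditional extremiles at fixed and intermediate upper levels, and shown that seven is the critical dimension. The bounds leave a factor $k^{o(1)}$. The upper bound uses the known design and the constants $\gamma$ and $B$, and is proved in the supremum norm rather than the RKHS norm. Unknown designs and extrapolation beyond intermediate levels are not treated here.

## Supplementary Materials

We use three classical facts about polynomials of degree $D\ge1$ on a fixed interval or cube (Timan, 1963).

- **Markov and Bernstein inequalities.** On an interval, $\|P'\|_\infty\le CD^2\|P\|_\infty$. On a fixed interior subinterval, $|P^{(i)}|\le C_iD^i\|P\|_\infty$.
- **Coefficient bound.** The sum of the absolute coefficients of $P$ is at most $C^D\|P\|_2$.
- **Jackson's theorem.** A function whose derivatives up to order $i$ are bounded by $A$ is within $C_iAD^{-i}$ of a polynomial of degree $D$, which can be chosen to depend linearly on the function.

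### S1. Some Useful Lemmas

**Lemma 1.**

*(a) If $\|g\|_\infty\le\delta$ and $\|g\|_K\le\delta e^b$ with $b\ge1$, then the directional derivatives of $g$ of order $i=1,2$ are at most $Cb^i\delta$ on $[1/8,7/8]^p$.*

*(b) For $D\ge1$, the function $e^{|x|^2/2}g$ is uniformly within $C^DD^{-D/2}\|g\|_K$ of a polynomial of degree $D$ on $\mathcal X$.*

*(c) There is a continuous $\sigma>0$ on $\mathcal X$ such that every polynomial $P$ of degree at most $M$, $M\ge2$, satisfies $\sigma P=L_Kh$ with $\|h\|_2\le e^{CM\log M}\|P\|_\infty$.*

*Proof.* (a) By (2.3) and Cauchy–Schwarz, $g$ is entire and $|g(z)|\le\|g\|_Ke^{|\operatorname{Im}z|^2}$. For a unit vector $v$, expand $s\mapsto g(x+sv)$ at zero to degree $\lceil b\rceil+2$. Cauchy's estimate on $|s|=2$ bounds the remainder by $\delta$ on $[-1/8,1/8]$. The Taylor polynomial is thus at most $2\delta$ there, and Bernstein's inequality bounds its derivatives at zero.

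(b) The tail of the series in (2.3) is at most $\|g\|_K(\sum_{i>D}p^i/i!)^{1/2}$.

(c) Let $\rho(v)=\prod_i\exp[-1/\{v_i(1-v_i)\}]$. This standard bump is flat at the boundary of $\mathcal X$ and satisfies $\|\partial^\alpha\rho\|_\infty\le C^{|\alpha|+1}(|\alpha|!)^2$. Set
$$\sigma(x)=e^{-|x|^2/2}\int_{\mathcal X}e^{x\cdot v}\rho(v)\,dv,\qquad h(v)=e^{|v|^2/2}P(-\partial)\rho(v).$$
Integration by parts gives $L_Kh=\sigma P$, and the coefficient bound controls $h$. ∎

The next lemma identifies the regularity forced by the extremiles. Write $H(y,x)=\mathbb E\{(y_1-y)_+\mid x_1=x\}$.

**Lemma 2.** *For $P\in\mathcal P_{1/2}$, $x\in\mathcal X_0$, $0<|h|\le1/8$ and $y\ge-4$,*
$$|H(y,x+h)+H(y,x-h)-2H(y,x)|\le C(1+|y|)^{1-1/\gamma}|h|^2\log^2(1/|h|).$$
*The same holds with the response replaced by its negative.*

*Proof.* The class is invariant under a change of sign, so it suffices to prove the first assertion. Assumption 1 gives
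$$1+|q_t|\asymp\{t(1-t)\}^{-\gamma},\qquad \partial_tq_t\asymp\{t(1-t)\}^{-1-\gamma}.$$

*Rescaling.* Fix $t=F_x(y)$, which is bounded away from zero, and put $b=\lfloor1/(1-t)\rfloor$. Then $b^\gamma\asymp1+|y|$, and $v_*=t^b\in[v_0,1/2]$ for a constant $v_0\in(0,1/4]$. Define
$$Q(v,x')=b^{-\gamma}q_{v^{1/b}}(x')\mathbf 1\{0<v<1\}.$$
Uniformly in $b$ and $x'$, this function has bounded $L^1(dv)$ norm, and is bounded and Lipschitz on $[v_0/2,3/4]$.

For an integer $i\ge0$, the moment $\int Q(v,\cdot)v^i\,dv$ is $b^{-\gamma}/(i+1)$ times the extremile with $r=(i+1)b$. Its RKHS norm is at most $C$. Expanding the exponential, in the complexified RKHS,
$$\Big\|\int Q(v,\cdot)e^{-\mathrm i\omega v}\,dv\Big\|_K\le Ce^{|\omega|}. \tag{S.1}$$

*Frequency decomposition.* Let $\varphi$ be real, even and Schwartz, with Fourier transform equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\varphi_1=\varphi$ and $\varphi_m=m\varphi(m\,\cdot)-(m/2)\varphi(m\,\cdot/2)$ for dyadic $m\ge2$. Let $Q_m=\varphi_m*Q$, with convolution in $v$. Then $\sum_mQ_m=Q$ at $v_*$ and in $L^1(dv)$. By (S.1), $\|Q_m(v,\cdot)\|_K\le Ce^{3m}$.

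For $m\ge2$, both $\varphi_m$ and its Schwartz antiderivative have integral zero. The local Lipschitz bound, the $L^1$ bound and the Schwartz decay therefore give
$$|Q_m|\le Cm^{-1},\qquad Q_m=\partial_v\Gamma_m\ \text{ with }\ |\Gamma_m|\le Cm^{-2},\qquad\text{for }|v-v_*|\le v_0/4. \tag{S.2}$$
For $m=1$, these bounds are immediate. By Lemma 1(a), $Q_m(v_*,\cdot)$ has bounded gradient on $[1/8,7/8]^p$. Summing $C\min\{|h|,m^{-1}\}$ over dyadic $m$ yields
$$|q_t(x\pm h)-y|\le Cb^\gamma|h|\log(1/|h|). \tag{S.3}$$

*The integrated quantile.* We have
$$V(x'):=\int_t^1q_s(x')\,ds=b^{\gamma-1}\int Q(v,x')g(v)\,dv,$$
where $g(v)=v^{1/b-1}\mathbf 1\{v\ge v_*\}$ is cut off smoothly on $[1,2]$. Write $g=g_1+g_2$, where $g_1$ has bounded variation and is supported within $v_0/4$ of $v_*$, and $\|g_2''\|_\infty\le C$.

Integration by parts and (S.2) give $|\int Q_mg_1|\le Cm^{-2}$. Also,
$$\Big|\int Q_mg_2\Big|\le\|Q\|_1\|\varphi_m*g_2\|_\infty\le Cm^{-2}.$$
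The function $\int Q_mg\,dv$ has RKHS norm at most $Ce^{3m}$, so Lemma 1(a) bounds its second derivatives by $C$. Summing $C\min\{|h|^2,m^{-2}\}$ gives
$$|V(x+h)+V(x-h)-2V(x)|\le Cb^{\gamma-1}|h|^2\log(1/|h|). \tag{S.4}$$

*Return to $H$.* For every $x'$,
$$H(y,x')=V(x')-(1-t)y+\int_{q_t(x')}^y\{F_{x'}(z)-t\}\,dz.$$
The last integral vanishes at $x'=x$. For $x'=x\pm h$ with $|h|$ below a small constant, (S.3) shows that the density on its range is at most $Cb^{-1-\gamma}$. The integral is then at most $Cb^{\gamma-1}|h|^2\log^2(1/|h|)$. Together with (S.4), this proves the claim. For the remaining $h$, use $H(y,x')\le C(1+|y|)^{1-1/\gamma}$. ∎

In Lemmas 3 and 4, we use the notation of Section 3.2, with $N\ge4$. The symbol $\lesssim$ allows a factor $C_\epsilon N^\epsilon$ for arbitrary $\epsilon>0$, uniformly in $j$. Let $I$ be $[-2,2]$ if $j=0$ and $[1/2,2]$ otherwise. Supremum norms are over $I\times\mathcal X_0$.

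By Assumption 1, the conditional law of the rescaled response, divided by $\mu$, has bounded mass and bounded density on $(\inf I-1/4,\infty)$. Observations outside this range play no role. Put $A_\eta(s)=\int_{-\infty}^s\Delta_\eta$, so that
$$\widehat S_M^{(v)}(y,x)=\frac1{n'\mu}\sum_{i\in\text{fold }v}\ \sum_{\eta\le M}A_\eta(y_i-y)\,T_{\sqrt{\eta M}}(x-x_i).$$
All $A_\eta$ are bounded by one. For $\eta\ge2$, $A_\eta$ is odd and supported in $|s|\le1/(4\eta)$.

**Lemma 3.** *For $1\le M\le L^2$, $\|S-S_M\|_\infty\lesssim M^{-1}$ and $\|\partial_yS_M\|_\infty\lesssim1$. For each $\epsilon>0$, with probability at least $1-C_\epsilon/N$,*
$$\|\widetilde S-S\|_\infty\le C_\epsilon N^\epsilon/L,\qquad \|\partial_y\widetilde S\|_\infty\le C_\epsilon N^\epsilon .$$

*Proof.* By Lemma 2 and rescaling, $S=-\partial_y\widetilde H$ on the $1/4$-neighborhood of $I$, where the second differences of $\widetilde H$ in $x$ are at most $C|h|^2\log^2(1/|h|)$. Since $T$ is even, for $\lambda=\sqrt{\eta M}$,
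$$\|\Delta_\eta*(S-T_\lambda*S)\|_\infty\lesssim\|\Delta_\eta'\|_1\lambda^{-2}\le C/M.$$
Moreover, $\|S-\sum_{\eta\le M}\Delta_\eta*S\|_\infty\le C/M$, because $\partial_yS$ is bounded. Summing over $\eta$ proves the first bound. The second follows from $\|\Lambda_M\|_1\lesssim1$.

Consider the $\eta$th term of $\widehat S_L^{(0)}$, with $\lambda=\sqrt{\eta L}\le L$. Its summands are at most $C\lambda^p/N\le C/L$, and its variance is at most
$$C\lambda^p/(\eta N)\le CL^{d-1}/N=CL^{-2}.$$
For its $y$-derivative, both the summands and the variance are at most $C\eta\lambda^p/N\le C$. Apply Bernstein's concentration inequality on a grid of size polynomial in $N$. Except with probability $Ce^{-cN}$, only $CN$ observations contribute. The functions and their derivatives then have Lipschitz constants polynomial in $N$, which extends the bounds from the grid. Clipping preserves both bounds. ∎

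Write $E_M^{(v)}=\widehat S_M^{(v)}-S_M$.

**Lemma 4.** *Let $g$ be deterministic, supported in $I\times\mathcal X_0$, bounded by one and $1$-Lipschitz in $y$. For $M\in[1,L^2]\cup\{\infty\}$ and $M',M''\in[1,L^2]$,*
$$\mathbb E\Big(\iint gE_M^{(1)}\Big)^2\lesssim\frac1N,\qquad
\mathbb E\Big(\iint gE_M^{(1)}E_{M'}^{(2)}\Big)^2\lesssim\frac{(M')^{d-3}}{N^2},$$
$$\mathbb E\Big(\iint gE_M^{(1)}E_{M'}^{(2)}E_{M''}^{(3)}\Big)^2\lesssim\frac{(M')^{d-1}(M'')^{d-2}}{N^3}.$$

*Proof.* For finite $M$, $E_M^{(1)}$ is an integral of translates of $E_\infty^{(1)}$ against $\Lambda_M$, and $\|\Lambda_M\|_1\lesssim1$. The translated samples obey the same mass and density bounds. By Minkowski's inequality, it suffices to take $M=\infty$ and to treat each dyadic term of the other factors separately.

Each resulting statistic is a multilinear form in $l\le3$ independent centered samples. Its second moment is at most $CN^{-l}$ times the integral of its squared kernel against $l$ copies of the law of an observation divided by $\mu$.

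For $l=1$, the kernel $\int_{-\infty}^{y_1}g(y,x_1)\,dy$ is bounded.

For $l=2$, the kernel is
$$T_\lambda(x_1-x_2)\int_{-\infty}^{y_1}g(y,x_1)A_\eta(y_2-y)\,dy,\qquad\lambda=\sqrt{\eta M'}.$$
The integral is always $O(\eta^{-1})$. If $\eta\ge2$ and $|y_1-y_2|>1/\eta$, it is $O(\eta^{-2})$, because $\int A_\eta=0$ and $g$ is Lipschitz. The squared kernel thus integrates to at most $C(\eta M')^{d/2}\eta^{-3}\le C(M')^{d-3}$, since $d\ge6$.

For $l=3$, with $\lambda'=\sqrt{\eta'M'}$ and $\lambda''=\sqrt{\eta''M''}$, the kernel is
$$T_{\lambda'}(x_1-x_2)T_{\lambda''}(x_1-x_3)\int_{-\infty}^{y_1}g(y,x_1)A_{\eta'}(y_2-y)A_{\eta''}(y_3-y)\,dy.$$
The integral is at most $C/\max\{\eta',\eta''\}$. If both frequencies are at least two, it vanishes unless $|y_2-y_3|\le1/\min\{\eta',\eta''\}$. The squared kernel therefore integrates to at most
$$C(\eta'M')^{d/2}(\eta''M'')^{d/2}(\eta')^{-1}(\eta'')^{-2}\le C(M')^{d-1}(M'')^{d-2}.\qquad∎$$

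We now return to the notation of Section 4. Write $P^n$ for the law of the sample.

**Lemma 5.** *For all sufficiently large $m$, uniformly in $u\le1/2$ and $\theta$, the following hold.*

*(a) $\sup_x\|\widetilde\zeta_\theta(\cdot,x)-\zeta_\theta(\cdot,x)\|_{C^1}\le Cm^{-p-3}$, and the total variation distance between $P^n_{\widetilde\zeta_\theta}$ and $P^n_{\zeta_\theta}$ is at most $Cnu\,m^{-p-2}$.*

*(b) The laws $\bar P$ and $P_{\widetilde\zeta_\theta}$ belong to $\mathcal P_1$, as does $P_\zeta$ for every admissible $\zeta$ that does not depend on $x$.*

*(c) Under $P_{\widetilde\zeta_\theta}$, $\|\xi_\tau-\sigma\,\xi_\tau(G_0)\|_\infty\le Cu^{-\gamma}m(0.4)^D$.*

*Proof.* (a) Let $\|\Pi_i\|$ denote the supremum on $\mathcal W$. The vanishing moments of $\psi$, Taylor's formula and Bernstein's inequality give
$$\int\varpi\Pi_i^2=\int\psi_i\Pi_i\le C(D/m)^{n_0}\|\Pi_i\|.$$
By Markov's inequality, $|\Pi_i|\ge\|\Pi_i\|/2$ on a subinterval of length $cD^{-2}$. Hence $\int\varpi\Pi_i^2\ge cD^{-6}\|\Pi_i\|^2$, and so $\|\varpi\Pi_i\|_{C^1}\le Cm^{8-\epsilon n_0}$.

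Jackson's theorem gives $\|\widetilde W_i-W_i\|_\infty\le C(\ell/M)^{n_0}\le Cm^{-\epsilon n_0}$. Summing over $i$ proves the first assertion. In particular, $\|\partial_s\widetilde\zeta_\theta\|_\infty\le\gamma/2$ for large $m$.

Let $s_\zeta$ be the inverse of $s\mapsto(2s)^{-\gamma}+\zeta(s)$ on $\mathcal W$. Then $|s_\zeta-s_{\widetilde\zeta}|\le\|\zeta-\widetilde\zeta\|_\infty/\gamma$. The density is proportional to the reciprocal slope evaluated at this inverse. Thus, for $\zeta\in C^2$,
$$|f_{\widetilde\zeta}/f_\zeta-1|\le C(1+\|\zeta''\|_\infty)\|\zeta-\widetilde\zeta\|_{C^1}. \tag{S.5}$$
Here $\|\partial_s^2\zeta_\theta\|_\infty\le Cm$, and the densities differ only on a set of probability $u/5$. The total variation bound follows.

(b), (c) All the densities of $y/\sigma(x)$ are within a factor four of $f^0$, so Assumption 1 holds for $B\ge B_0$. Any such univariate law has $|\xi_{\tau'}|\le C\{\tau'(1-\tau')\}^{-\gamma}$. Lemma 1(c) with $P=1$ therefore settles the cases in which $y/\sigma(x)$ is independent of $x$.

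Under $P_{\widetilde\zeta_\theta}$, (2.1) gives
$$\xi_{\tau'}=\sigma\,\xi_{\tau'}(G_0)+\sum_{i=1}^m\sigma\widetilde W_i\int\widetilde\psi_i(s)\,u^{1-\gamma}J_{\tau'}(1-us)\,ds. \tag{S.6}$$
The function $u^{1-\gamma}J_{\tau'}(1-us)$ is analytic on the disc $|s-1/2|\le1/4$, where $|1-us|\le1-u/4$ and $|us|\le3/8$. For $\tau'\ge1/2$ and $r'=r(\tau')$, it is bounded there by
$$Cu^{-\gamma}(ur')e^{-ur'/4}\le C(r')^\gamma .$$
For $\tau'<1/2$, it is bounded by $C$.

Subtract its Taylor polynomial of degree $D-1$ at $1/2$, to which $\widetilde\psi_i$ is orthogonal. Each integral in (S.6) is then at most $C(0.4)^D\{\tau'(1-\tau')\}^{-\gamma}$, which proves (c). By Lemma 1(c), the sum in (S.6) has source norm at most
$$Cm(0.4)^De^{CM\log M}\{\tau'(1-\tau')\}^{-\gamma}.$$
The prefactor tends to zero because $M\log M=o(D)$. This proves (b). ∎

### S2. Proof of Proposition 1

Take $u=1/4$, and let $m$ be the least integer with $m\ell^p\ge C_1n$. Choose $j$ with $\beta(\ell x_0-j)=1$. Compare $\theta=0$ with the array $\theta'$ whose only nonzero entry is $\theta'_{1j}=\pi$.

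The laws $P_{\zeta_\theta}$ and $P_{\zeta_{\theta'}}$ differ only on a set of probability at most $C/(m\ell^p)$. For large $C_1$ and $n$, Lemma 5(a) shows that the corrected sample laws are within total variation $1/2$.

At $x_0$, the two perturbations differ by $2\psi_1$, up to $O(m^{-p-3})$. Their distribution functions therefore differ by at least $c/m$ in the supremum norm. The two-point inequality gives the lower bound, since $m\le Cn^{1/(p+1-3p\epsilon)}$ and $\epsilon$ is arbitrary.

For the upper bound, estimate $F_{x_0}(c_jy)$ by $1-\mu_j\widetilde S_j(y,x_0)$ if $j\ge0$, and by $\mu_j\widetilde S_j(y,x_0)$ if $j<0$. Join these estimates with the partition of unity. For $p\ge7$ and small $\epsilon$, Lemma 3 and the boundedness of the pilots bound the risk by
$$C\sum_j\mu_j(n\mu_j)^{-1/(p+1)+\epsilon}\le Cn^{-1/(p+1)+\epsilon}.\qquad∎$$

### S3. Proof of Theorem 1

Let $m$ be the least integer with $m\ell^p\ge C_1k^2$, where $C_1\ge1$ will be chosen below. Then $k\le m^{p+1}$ and $m\le Ck^{2/(p+1-3p\epsilon)}$.

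*Step 1: separation.* Fix $x$ and abbreviate $\zeta=\zeta_\theta(\cdot,x)$. Since $\mathbb EW_i(x)=0$, linearity of (2.1) gives $\mathbb E_\theta\xi_\tau(G_\zeta)=\xi_\tau(G_0)$. By (2.2),
$$\xi_\tau(\bar G)-\xi_\tau(G_0)=u^{-\gamma}\int\Big[\mathbb E_\theta\{1-us_\zeta(z)\}^r-\{1-u\,\mathbb E_\theta s_\zeta(z)\}^r\Big]dz,$$
where $z$ ranges over $[1.2^{-\gamma},0.8^{-\gamma}]$. On $\mathcal W$, the second derivative of $(1-us)^r$ is
$$u^2r(r-1)(1-us)^{r-2}\ge c(\tau_0)>0.$$
The difference is therefore at least $cu^{-\gamma}\int\operatorname{Var}_\theta\{s_\zeta(z)\}\,dz$.

Let $\zeta^*$ be an independent copy of $\zeta$. Computing the area between the two graphs in both directions gives
$$\mathbb E\int|s_\zeta-s_{\zeta^*}|\,dz=\mathbb E\int|\zeta-\zeta^*|\,ds=\sum_i\|\psi_i\|_1\,\mathbb E|W_i(x)-W_i^*(x)|\ge c/m.$$
By Cauchy–Schwarz, the integrated variance is at least $cm^{-2}$. Lemma 5(c) now shows that, for large $m$ and all $x$ and $\theta$, the extremile under $\bar P$ exceeds that under $P_{\widetilde\zeta_\theta}$ by at least $cu^{-\gamma}m^{-2}$.

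*Step 2: indistinguishability.* For independent arrays $\theta$ and $\theta'$, let
$$Z=\iint\frac{(f_{\zeta_\theta(\cdot,x)}-\bar f)(f_{\zeta_{\theta'}(\cdot,x)}-\bar f)}{\bar f}\,dy\,dx.$$
Then
$$1+\chi^2\big(\mathbb E_\theta P^n_{\zeta_\theta},\bar P^n\big)=\mathbb E(1+Z)^n\le\mathbb Ee^{nZ}.$$

Each $\psi_i$ vanishes at the ends of its cell. The corresponding interval of responses is therefore fixed, and the density on it depends only on $W_i(x)$. Split $Z$ according to these $m$ intervals and the $\ell^p$ covariate cubes of side $1/\ell$. Each term has mean zero and is bounded by $Cu/(m\ell^p)$. It depends only on the $\theta_{ij}$ and $\theta'_{ij}$ for which $j/\ell$ is a vertex of its cube.

Grouping the cubes by the parities of their coordinates gives $2^p$ families, each consisting of independent terms. Hölder's inequality and Hoeffding's lemma yield
$$\mathbb Ee^{nZ}\le\exp\{Ck^2/(m\ell^p)\}.$$
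For large $C_1$, the total variation distance is at most $1/4$. By Lemma 5(a), replacing $\zeta_\theta$ with $\widetilde\zeta_\theta$ adds at most $C/m$.

*Step 3: conclusion.* An estimator whose error is less than half the separation in Step 1 distinguishes $\bar P$ from all the $P_{\widetilde\zeta_\theta}$. This applies both to the $L^1$ error and to the error at a point. By Step 2, the error probability is at least $1/4$ under one of these laws, all of which lie in $\mathcal P_1$. Since $\epsilon$ is arbitrary, we obtain the term $k^{-4/(p+1)-\epsilon}$.

For the other term, compare $P_0$ with $P_\zeta$, where $\zeta=c_1k^{-1/2}\psi_0$ and $\psi_0\ge0$ is a fixed nonzero smooth bump in $\mathcal W$. By (S.5), the one-observation $\chi^2$ divergence is at most $Cc_1^2u/k=Cc_1^2/n$. Since $uJ_\tau(1-us)\ge c$ on $\mathcal W$, the extremiles differ everywhere by at least $cc_1u^{-\gamma}k^{-1/2}$. A small $c_1$ completes the two-point argument.

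Finally, the RKHS norm dominates the $L^1$ norm. ∎

### S4. Proof of Theorem 2

*Step 1: one dyadic range.* Suppose $|w|\le1$ and the first four derivatives of $\phi$ are bounded by $\omega$ on $\mathcal I$. We claim that
$$\mathbb E|\widehat\Theta-\Theta|\le C_\epsilon\,\omega N^{-a+\epsilon}. \tag{S.7}$$
Clipping bounds the error by $C\omega$. This handles $N<4$ and the exceptional event in Lemma 3. Condition on a pilot outside that event, and put $U_i=S_{M_i}-\widetilde S$. Then
$$|U_i|\lesssim L^{-1},\quad |U_0-U_1|\lesssim L^{-4/3},\quad |U_0-U_2|\lesssim L^{-3/2},\quad |U_0-U_3|\lesssim L^{-2}.$$
We have the algebraic identities
$$\begin{aligned}
U_0^2&=(2U_0-U_3)U_3+(U_0-U_3)^2,\\
U_0^3&=(3U_0-2U_1)U_1^2+3(2U_0-U_1-U_2)U_1(U_2-U_1)\\
&\qquad+(U_0-U_1)^3+3U_1(U_0-U_2)^2 .
\end{aligned}$$
By independence of the folds, $\widehat V_2$ is unbiased for the first term of the first identity, and $\widehat V_3$ is unbiased for the first two terms of the second. The omitted terms are all $\lesssim L^{-4}$, as is $U_0^4$. Taylor's formula therefore bounds the conditional bias of (3.6) by $\lesssim\omega L^{-4}$.

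For the random error, substitute $\widehat U_i^{(v)}=U_i+E_{M_i}^{(v)}$ and expand. In every term, the nonrandom factors form a function whose supremum and Lipschitz constant in $y$ are $\lesssim\omega$. After division by $\omega^2$, Lemma 4 bounds the second moments of terms with one, two and three random factors, respectively, by
$$\frac1N\le L^{-8},\qquad \frac{L^{2(d-3)}}{N^2}=L^{-8},\qquad \frac{L^{4(d-1)/3+3(d-2)/2}}{N^3}=L^{-d/6-22/3}\le L^{-8},$$
up to factors $N^\epsilon$. Since $L^{-4}=N^{-a}$ and clipping cannot increase the error, (S.7) follows.

*Step 2: summation.* On $\mathcal I_j$, direct differentiation shows that we may take
$$\omega_j=C\min\{r\mu_j,(r\mu_j)^{-1}\}\quad(j\ge0),\qquad \omega_j=C\mu_j\quad(j<0).$$
Indeed, for $1\le i\le4$, the $i$th derivative is at most $C(r\mu_j)^ie^{-c_*r\mu_j}$ in the first case and $Cr^4\mu_j(1-c_*)^{r-1}$ in the second.

Let $a'=a-\epsilon>0$. Since $2^{|j|}=\mu_j^{-\gamma}$ and $0<\gamma+a'<1$, summing geometric series gives
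$$\mathbb E\Big|\widehat I(w)-\int w\xi_\tau\Big|\le C\|w\|_\infty\sum_j\mu_j^{-\gamma}\omega_j(n\mu_j)^{-a'}\le C\|w\|_\infty\,r^\gamma k^{-a'}. \tag{S.8}$$

*Step 3: reconstruction.* Let $D=\lceil2\log k/\log\log k\rceil$. The number of polynomials $P_\alpha$ and their suprema on $\mathcal X$ are at most $C^D$. The associated projection reproduces polynomials of degree $D$, and has norm at most $C^D$ from $L^\infty(\mathcal X_0)$ to $L^\infty(\mathcal X)$. Using Lemma 1(b), the bound $\|\xi_\tau\|_K\le Cr^\gamma$ and (S.8), we obtain
$$\mathbb E\|\widehat\xi_\tau-\xi_\tau\|_\infty\le C^Dr^\gamma\big(D^{-D/2}+k^{-a'}\big).$$
Here $C^D=k^{o(1)}$ and $D^{-D/2}=k^{-1+o(1)}$. Since $r\asymp(1-\tau)^{-1}$ and $\epsilon$ is arbitrary, the theorem follows. ∎
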